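# Confused Counting, Fictitious Play, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

The paper studies strictly myopic players who know only their own payoffs and best respond to random predictions close to those of fictitious play. At date $t$ a prediction may misstate the count of each action by $O(M(t))$, uniformly over histories and over games of a given size, where $M$ is increasing and $M(t)\le\sqrt t$. The main result is that jointly designed rules of this kind can make behavior converge with probability one to the set of Nash equilibria, in all finite games, if and only if every iterate $M\circ\cdots\circ M$ is eventually at least $\log t$. Thus errors of order $t^\epsilon$ suffice for any $\epsilon>0$, while no power of $\log t$ suffices when the number of players is unrestricted. Convergence in all finite games is also possible with predictions that ignore payoffs and approach the empirical frequencies along every history, though in general not at a uniform rate. In generic games both models can be combined with the recognition of cyclic patterns of every length. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

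## 1. INTRODUCTION

Nash equilibrium requires correct predictions. A classical account of where they come from is fictitious play (Brown, 1951): each player counts the past actions of her opponents and best responds to the resulting frequencies. This account has two defects. The frequencies may cycle forever (Shapley, 1964; Jordan, 1993). Even when they converge to a mixed equilibrium, the players' behavior, which is pure at every date, does not.

Sonsino (1997) proposed a model in which players are confused, so that their predictions are random, and in which they recognize cycles. He proved convergence to a cycle of pure equilibria in a class of "simple" games. For mixed equilibria he obtained only negative results, and he doubted that strictly myopic players with incomplete information could learn them.

We show that they can, in every finite game, and we determine how much confusion must be added to fictitious play for this to be possible. We work with two postulates.

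*Postulate A. Confused counting.* Predictions are random. However, every prediction that can be drawn at date $t$ agrees with the observed counts up to an error of order $M(t)$. The bound holds after every history, and its constant depends only on the numbers of players and actions.

*Postulate B. Strict myopia and private payoffs.* Each player observes all past actions, knows only her own payoff function, and plays an exact best response to her realized prediction.

Our main result concerns increasing error budgets $M(t)\le\sqrt t$. Rules that satisfy the postulates and converge almost surely to the set of equilibria in all finite games exist if and only if

$$\underbrace{M\circ\cdots\circ M}_{k\text{ times}}(t)\ \ge\ \log t\qquad\text{for every }k\text{ and all sufficiently large }t.$$

When this condition holds, frequencies, predictions, and behavior converge together. The budget $t^\epsilon$ qualifies, so the cycles of Shapley and Jordan can be avoided by errors far smaller than ordinary sampling error. When the condition fails, every such rule fails with positive probability in some game with many players.

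We prove two further results. First, convergence in all games is possible even if predictions make no use of payoffs, while still approaching the empirical frequencies along every history. In that case no uniform error bound is possible in general, however slowly it vanishes. Second, in generic games our players can also recognize cycles of every length. They then converge either to a cycle of pure equilibria or to the set of mixed equilibria, whether or not the game is simple.

The related literature falls into two groups. The first stays close to fictitious play. Fudenberg and Kreps (1993) introduced asymptotically empirical predictions and proved local stability of mixed equilibria, using rules built around the equilibrium in question. Benaïm *et al.* (2005) and Leslie and Collins (2006) showed that vanishing perturbations preserve convergence in classes of games where the best response dynamics converge. Swenson *et al.* (2015) obtained convergence of behavior in such classes. Cheng *et al.* (2026) obtain it from counts alone in known competitive $2\times2$ games.

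The second group treats general games and gives up fictitious play, as the impossibility theorem of Hart and Mas-Colell (2003) might suggest one must. Random search yields approximate equilibrium (Foster and Young, 2003; Hart and Mas-Colell, 2006), and almost sure convergence to exact equilibrium in generic games (Germano and Lugosi, 2007). Approximate best responses to a common calibrated forecast yield approximate equilibrium at most dates (Kakade and Foster, 2008; Foster and Hart, 2018, 2021). Foster and Young (2001) showed that exact optimization conflicts with accurate prediction when beliefs are determined by the observed history. Sonsino's random predictions allow us to avoid that conflict. We know of no earlier asymptotically empirical model that converges in all finite games.

Our rules are designed jointly and are followed from the first date. They establish what is possible near fictitious play, and we do not offer them as descriptions of behavior.

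Section 2 gives two examples and Section 3 the definitions. Section 4 states the main result. Section 5 treats predictions that ignore payoffs, Section 6 adds pattern recognition, and Section 7 discusses the limits of the results. Proofs are in the Appendix.

## 2. EXAMPLES

### 2.1. *A Cycle That Small Errors Cannot Break*

Take three players, indexed modulo 3, with actions $+1$, $-1$, and $O$. The actions $\pm1$ have their numerical *values*. The value of $O$ is $1$, $0$, and $-1$ for players 1, 2, and 3, respectively. If player $j$ chooses $s=\pm1$, she receives $-s$ times the value of the action of player $j+1$. The payoff of $O$ is the same for all three and may depend on other players. We call this block a *trap*.

When $O$ has a negative payoff, the trap is the game of Jordan (1993). In equilibrium all three mean values are then zero, since a nonzero mean would force alternating signs around a cycle of length three. Let $x_j(t)$ be the average value of player $j$'s first $t$ actions. If $O$ is used for a long time and then dropped abruptly, small errors cannot bring these averages to zero.

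**LEMMA 2.** *Suppose the trap players play $O$ at all dates in $(T,B]$, where $B\ge1000\,T\ge1000$, and never play $O$ after date $1.003B$. Suppose that after date $B$ each predicted probability is within $1/300$ of the corresponding empirical frequency. Then $(x_1,x_2,x_3)$ does not converge to zero.*

Confused players must therefore anticipate such traps and pass them slowly.

### 2.2. *The Cost of Forgetting*

Consider a chain of players $G_1,G_2,\dots$. Player $G_{j+1}$ is willing to play $+1$ only if she is all but certain that $G_j$ will do so. Suppose $G_1$ has done something else $\tau$ times. Then $G_2$ must wait until these observations can be dismissed as a counting error, which happens around date $M^{-1}(\tau)$. By then $G_2$ has accumulated a long record of her own, so $G_3$ must wait until about $M^{-1}(M^{-1}(\tau))$, and so on.

On the other hand, $\tau$ dates of play can reveal payoffs to a precision exponentially small in $\tau$, and with certainty to no better precision. The players can thus see trouble coming exponentially far ahead. Our condition on $M$ says that any fixed number of rounds of forgetting fits within this horizon.

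## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

A *form* consists of $n$ players with finite, disjoint action sets $S^i$. Let $S=\prod_iS^i$ and $D=\sum_i|S^i|$. The space of mixed profiles is $X=\prod_i\Delta(S^i)\subset\mathbb R^D$, with the maximum norm. We write $x_a$ for the probability of action $a$ and identify pure profiles with vertices of $X$.

A *game* $\Gamma$ adds payoff functions $u^i:S\to\mathbb R$ to a form. Its set of Nash equilibria is $\mathrm{NE}(\Gamma)$.

A *prediction* is a point $x\in X$. The *response* $\beta^i(x)$ is player $i$'s best response to $x^{-i}$, with ties broken by a fixed order on $S^i$.

### 3.2. *The Learning Process*

Let $s_t$ be the profile played at date $t$, and let $e_t=(s_1+\cdots+s_t)/t$, with $e_0$ arbitrary. Fictitious play predicts $e_{t-1}$ at date $t$.

Following Sonsino, a *prediction rule* assigns to every finite history a lottery over predictions with finite support. The players draw their predictions independently and play their responses. Their *behavior* $\phi_t\in X$ is the resulting mixed profile, given the history.

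A *learning model* on a form assigns a prediction rule to each player $i$ and each payoff function $u^i$. Thus no player's rule depends on another player's payoffs. The model is *payoff-blind* if her rule does not depend on $u^i$ either.

**DEFINITION.** *Asymptotically empirical model.* A model is asymptotically empirical if, for each of its rules and each infinite sequence of profiles, the largest distance from $e_{t-1}$ to a prediction that can be drawn at date $t$ tends to zero.

**DEFINITION.** *Budget.* A budget is an increasing bijection $M:[1,\infty)\to[1,\infty)$ with $M(t)\le\sqrt t$. A model *has budget $M$* if there is a constant $C$ such that, for all payoffs and all histories, every prediction $x$ that can be drawn at date $t$ satisfies

$$\|x-e_{t-1}\|\le CM(t)/t.$$

Only the values of $M$ at large $t$ matter. We write $M^{(k)}$ for its $k$th iterate.

**DEFINITION.** *Convergence.* A model *converges weakly* in $\Gamma$ if $\operatorname{dist}(e_t,\mathrm{NE}(\Gamma))\to0$ almost surely. It *converges strongly* if, in addition, $\|\phi_t-e_{t-1}\|\to0$ almost surely.

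In an asymptotically empirical model, strong convergence means that behavior approaches equilibrium and that the realized predictions become correct. Since $\|e_t-e_{t-1}\|\le1/t$, the limit points of $e_t$ form a connected set. Hence convergence is to a single equilibrium whenever $\mathrm{NE}(\Gamma)$ is finite.

## 4. CONFUSED COUNTING LEADING TO EQUILIBRIUM

**PROPOSITION 4.** *For every budget $M$ the following are equivalent.*

(i) *For every $k$, $M^{(k)}(t)\ge\log t$ for all sufficiently large $t$.*

(ii) *On every form, some model with budget $M$ converges strongly in every game.*

(iii) *On every form, some model with budget $M$ converges weakly in every game.*

*Under* (i), *the model can be chosen so that, for payoffs in $[0,1]$, $e_t$ is a $C'M(t)/t$-equilibrium after every history of positive probability. The constant $C'$ depends only on $M$ and the form.*

Condition (i) holds for $t^\epsilon$ with $0<\epsilon\le1/2$, and for $\exp\sqrt{\log t}$. It fails, already at $k=2$, for $(\log t)^A$ and for $\exp((\log\log t)^A)$, whatever $A>0$ is.

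To prove sufficiency we keep the frequencies near a connected set of approximate equilibria. Within this set, small errors let the players choose among several responses. They use this freedom to move the frequencies and to signal increasingly accurate descriptions of their responses. They always retain a component with nonzero fixed point index, so that a better approximation can be reached without leaving the current set. Signaling through play is familiar from Hart and Mas-Colell (2006) and Hart and Mansour (2010), and robust components from Kohlberg and Mertens (1986). The additional difficulty here is that counts can never decrease.

To prove necessity we connect the chain of Section 2.2 to the trap of Section 2.1.

## 5. PREDICTIONS THAT IGNORE PAYOFFS

In Proposition 4 a player may let her own payoffs influence her errors. One may prefer predictions that could be supplied by a statistician who sees only the history.

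**PROPOSITION 5.1.** *On every form there is a payoff-blind, asymptotically empirical model that converges strongly in every game.*

The statistician learns the responses to nearby predictions by small experiments. She then moves through approximate equilibria on grids of varying mesh, in the spirit of Eaves (1972). She may have to return to a coarse grid at a late date, but she does so only finitely often along each history. Large errors at late dates cannot be eliminated.

**PROPOSITION 5.2.** *There is a seven-player form with the following property. Let $\delta_t\to0$, and consider a payoff-blind model whose predictions at date $t$ are within $\delta_t$ of $e_{t-1}$ after every history. Then in some game, with probability at least $1/2$, $e_t$ does not converge to the set of equilibria.*

## 6. CONFUSED COUNTING WITH PATTERN RECOGNITION

We now add pattern recognition to a given *base model*. Fix positive integers $\kappa_t$ with $\kappa_t/\log t\to\infty$ and $\kappa_t/t\to0$. Play alternates between two kinds of spells, beginning with the first.

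*Confused spell.* The players apply the base model to the subsequence of all past confused dates. The spell ends after date $t$ if, for some $L\ge1$, the last $L+\kappa_t$ dates belong to this spell and $s_j=s_{j-L}$ at each of the last $\kappa_t$ dates $j$.

*Pattern spell.* The players take the least such $L$ and predict $s_{j-L}$ at each subsequent date $j$. When this prediction fails, a new confused spell begins.

As in Sonsino (1997), call a game *generic* if best responses to pure profiles are unique.

**PROPOSITION 6.** (a) *Along every eventually periodic sequence of profiles, whatever its period, the predictions are eventually always correct.*

(b) *Let $\Gamma$ be generic, and let the base model be asymptotically empirical and strongly convergent in $\Gamma$. Then almost surely one of the following holds: play eventually repeats a fixed cycle of pure equilibria; or some confused spell lasts forever, and behavior and predictions approach each other and the set $\mathrm{NE}(\Gamma)$.*

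Sonsino's Proposition 6 shows that mixed equilibrium behavior produces every cycle in its support arbitrarily many times in succession. A fixed standard of evidence would therefore keep disturbing it. A standard that grows faster than $\log t$ removes this conflict.

## 7. DISCUSSION

Our results are compatible with the familiar instability of fictitious play, because they concern play from the first date. No asymptotically empirical model converges in every game after *every* finite history. To see this, take the trap alone, with $O$ paying $-1$. For each $T$, the sequences along which all errors after date $T$ are at most $1/300$ form a closed set. These sets cover the space of sequences. By Baire's theorem one of them contains all continuations of some finite history. Extend that history by a long block of $O$ and apply Lemma 2.

The constants in our constructions are very large, so the results say nothing about computational efficiency. The necessity part of Proposition 4 uses convergence with probability one, a constant that is uniform over payoffs, and a number of players that depends on $M$. We do not know the smallest sufficient budget for two-player games.

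Within these limits, neither strict myopia, nor private payoffs, nor asymptotically empirical prediction prevents the learning of mixed equilibria. An impossibility theorem for such players must assume more.

## APPENDIX: PROOFS OMITTED IN THE TEXT

Throughout, $F=M^{-1}$, so that $F(t)\ge t^2$.

### *Proof of Lemma 2*

At date $t=\lceil1.003B\rceil$ the averages are within $0.01$ of $(1,0,-1)$. In particular,

$$x_1\ge0.5,\qquad|x_2|\le0.02,\qquad x_3\le-0.3.\tag{1}$$

From then on, player $j$ plays $-\operatorname{sgn}x_{j+1}$ whenever $|x_{j+1}|>0.01$.

Suppose (1) holds at such a date $t$. If $x_1$ never falls to $0.01$ we are done. Otherwise let $t'=(1+L)t$ be the first date at which $x_1\le0.01$. Until then player 3 plays $-1$, and so player 2 plays $+1$. From $(0.5-L)/(1+L)\le0.01$ we get $L\ge0.48$. Hence at $t'$,

$$|x_1|\le0.02,\qquad x_2\ge\frac{L-0.02}{1+L}\ge0.3,\qquad x_3\le-\frac{0.3+L}{1+L}\le-0.5.$$

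Thus $(-x_3,-x_1,-x_2)$ satisfies (1). This relabeling preserves the response rule, so the argument repeats indefinitely. ∎

### *Randomizing with Accurate Counts*

Both constructions divide time into *runs*. During a run, player $i$ has a fixed set $A^i$ of actions, each of which she can produce by a suitable prediction. At date $t$ she has a *target* $\sigma_t^i\in\Delta(A^i)$. In a given game, runs and targets are determined by the past.

Let $Z_t(a)$ be the number of plays of $a$ in the current run up to date $t$, minus the sum of its target probabilities. Put $\theta_t=1/\log(t+2)$. At date $t$ the player modifies her target as follows. If $Z_{t-1}(a)>0$, she lowers the probability of $a$ to $\max\{\sigma_t(a)-\theta_t,0\}$. If $Z_{t-1}(a)\ge\theta_t^{-3}$, she lowers it to zero. She gives the removed mass to the first action in $A^i$ with $Z_{t-1}\le0$.

**LEMMA A.** *Surely, $|Z_t(a)|\le D(\theta_t^{-3}+1)$. Almost surely, $\|\phi_t-\sigma_t\|\le D\theta_t$ at all but finitely many of the dates that belong to runs.*

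*Proof.* The quantity $Z(a)$ rises by at most one at a time, and it cannot rise when it is at least $\theta_t^{-3}$. Its sum over $A^i$ is zero. This gives the first claim.

For the second, fix $t$ and $a$ and write $\theta=\theta_t$. If $Z_{t-1}(a)\ge\theta^{-3}$, then $Z(a)$ was in $(0,1]$ at some earlier date of the run and has stayed positive since. While it is positive, the probability $p$ of $a$ and its target $\sigma$ satisfy $p\le\max\{\sigma-\theta,0\}$, so $p(1+\theta)\le\sigma$. Conditionally on the past,

$$E\,e^{\theta\Delta Z(a)}\le\exp\{-\theta\sigma+p(\theta+\theta^2)\}\le1.$$

So $e^{\theta Z(a)}$, set to zero once the positive stretch or the run ends, is a supermartingale. Summing over the possible starting dates gives

$$P\big(Z_{t-1}(a)\ge\theta^{-3}\big)\le t\exp\{1-\log^2(t+2)\}.$$

This is summable, and the Borel–Cantelli lemma applies. ∎

### *Proof of Proposition 4: Sufficiency*

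Assume (i). For a game and an action $a\in S^i$ define

$$d_a(x)=\min\big\{1,\ \inf\{\|x-x'\|:\beta^i(x')=a\}\big\},\qquad g(x)=\max_a\min\{x_a,d_a(x)\}.$$

These functions are 1-Lipschitz, and $\min_{a\in S^i}d_a(x)=0$. For payoffs in $[0,1]$, action $a$ is a $2Dd_a(x)$-best response to $x$. Therefore $x$ is a $3Dg(x)$-equilibrium.

We use the following facts about semialgebraic sets (Basu *et al.*, 2006). Quantifiers can be eliminated. A collection of $N$ polynomials of bounded degree, in a fixed number of variables, has polynomially many sign patterns in $N$. After a finite partition of its parameter space, a semialgebraic family of bounded sets is semialgebraically trivial, with fibers that are finite unions of open simplices. Finally, in a semialgebraic family of functions on $[0,1]$, a bounded number of cut points makes each function $C^1$ and of constant sign on the remaining intervals.

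**LEMMA 4.1.** *There is $c$, depending only on the form, with the following property. For each player and each $\rho\in(0,1/2)$ there is a list of at most $\rho^{-c}$ payoff functions such that, whatever her payoffs, some member of the list has functions $d_a$ uniformly within $\rho$ of hers.*

*Proof.* Take a $\rho/3$-dense set of $O(\rho^{-D})$ points $v\in X$. Consider the conditions $d_a(v)<j\rho/3$ for $1\le j\le\lceil3/\rho\rceil$. By quantifier elimination, each is determined by the signs of boundedly many polynomials of bounded degree in $u^i$. So the number of possible truth patterns is polynomial in $1/\rho$. List one payoff function for each. Two functions with the same pattern have values $d_a(v)$ within $\rho/3$, and the Lipschitz property gives the claim. ∎

An *$(r,\eta)$-arc* is a continuous map $\gamma:[0,1]\to X$ that is $C^1$ with nonzero derivative on $(0,1)$ and has two further properties there. First, each of $\gamma_a$, $\gamma_a-r$, and $\gamma_a'$ has constant sign. Second, the *rates*

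$$\lambda_0=\|\gamma'\|_1/\eta,\qquad\lambda_a=-\gamma_a'/\gamma_a\quad(\text{for }\gamma_a>0)$$

stand in a constant order.

**LEMMA 4.2.** *There is $N_0$, depending only on the form, such that for every game and all $r,\eta\in(0,1)$, any two points of a component of $\{g<r\}$ are joined within it by at most $N_0$ $(r,\eta)$-arcs.*

*Proof.* The sets $\{g<r\}$ form a semialgebraic family with the payoffs and $r$ as parameters. In a component of a finite union of open simplices, any two points are joined by a polygonal path through boundedly many barycenters. By triviality, the required paths can therefore be taken from one semialgebraic family. The functions in the definition of an arc, and the differences of the rates, then also form semialgebraic families. Boundedly many cuts make all their signs constant. Discard the pieces on which the path is constant. ∎

The next lemma moves the frequencies along an arc while asking the counts to decrease very little.

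**LEMMA 4.3.** *Let $\gamma$ be an $(r,\eta)$-arc and let $t_0\ge e^{1/\eta}$ be an integer. There is a continuous motion $y(t)$ along $\gamma$, from $\gamma(0)$ at time $t_0$ to $\gamma(1)$ at an integer time at most $F^{(3D+1)}(t_0)$, such that*

(a) *$\|y(t')-y(t)\|\le\eta\log(t'/t)$ for $t\le t'$;*

(b) *for each $a$, the total decrease of $Y_a(t)=t\,y_a(t)$ up to time $t$ is at most $M(t)^{1/2}$.*

*Proof.* List the actions with $\lambda_a>\lambda_0$ as $a_1,\dots,a_p$, in decreasing order of their rates. Put $\lambda^j=\lambda_{a_j}$ and $t_j=F^{(2)}(t_{j-1})$ for $j\le p$. Put $\lambda^{p+1}=\lambda_0$ and $t_{p+1}=\infty$. On $[t_{j-1},t_j]$ let $y(t)=\gamma(s(t))$, where

$$\lambda^j(s)\,ds=dt/t.$$

For $j\le p$ this means that $t\gamma_{a_j}(s(t))$ is constant, which determines $s(t)$ because $\gamma_{a_j}$ is strictly decreasing. For $j=p+1$ it means that $\ell^1$ length is covered at speed $\eta/t$. On reaching $\gamma(1)$, stand still until the next integer time.

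The coordinates are monotone, so the arc has $\ell^1$ length at most $D$. Arrival therefore occurs by time $t_pe^{D/\eta}\le t_p^{D+1}\le F^{(3D)}(t_0)$. Rounding up costs at most one more application of $F$. Since $\lambda^j\ge\lambda_0$, the speed never exceeds $\eta/t$, which gives (a).

While moving in the $j$th interval, each nonzero coordinate satisfies

$$Y_a'=\gamma_a\,(1-\lambda_a/\lambda^j).$$

So only $a_1,\dots,a_p$ can decrease. The coordinate $Y_{a_j}$ is nondecreasing before $t_{j-1}$, constant on $[t_{j-1},t_j]$, and nonincreasing from then until arrival. It decreases only after $t_j$, and in total by at most $t_{j-1}=M^{(2)}(t_j)\le M(t_j)^{1/2}$. This gives (b). ∎

We now build the model. All choices based on public information are made by rules fixed in advance. Constants in $O(\cdot)$ do not depend on payoffs.

*Step 1. Stages.* Let $K=(n+1)N_0(3D+1)+n$ and let $T_1$ be a large integer. Put

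$$T_{m+1}=\lfloor F^{(K)}(T_m)\rfloor,\qquad r_m=\frac1{T_{m+1}},\qquad\eta_m=\frac1{\log T_m},\qquad\ell_m=\log T_{m+2}.$$

Stage $m$ consists of the dates in $(T_m,T_{m+1}]$. For large $T_1$, condition (i) gives, for every $m$,

$$m\le\ell_m\le M^{(2K+4)}(T_{m+2})\le M^{(4)}(T_m)\le M(T_m)^{1/8}.\tag{2}$$

*Step 2. The public state.* At date $T_m$ each player has a publicly known *surrogate* payoff function. Let $d^m=(d_a^m)_a$ and $g^m$ be computed from the surrogates, and let $d$ and $g$ refer to the true game. Define

$$f^m(x)=\Pi\big(x-d^m(x)\big),$$

where $\Pi$ is the Euclidean projection onto $X$. A point is fixed exactly when each player's support minimizes $d_a^m(x)$, that is, when $g^m(x)=0$.

Recall the fixed point index (Granas and Dugundji, 2003). It is defined for a continuous self-map of $X$ on a relatively open set with no fixed point on its relative boundary. It equals one on $X$, is additive over disjoint open subsets that contain all the fixed points, and is invariant under homotopies with no boundary fixed points.

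The public state includes a component $U_m$ of $\{g^m<r_m\}$ on which $f^m$ has nonzero index, and a point $y(T_m)\in U_m$.

The first $T_1$ dates set up this state, using unrestricted predictions. The $D$ actions are called in turn, and the owner of the called action plays it if it is her response to some prediction. A player with only one such action receives a surrogate for which it is strictly dominant, which reproduces her functions $d_a$ exactly. Every other player uses two of her actions to spell out, in binary, a surrogate from Lemma 4.1 with accuracy $r_1/5$. This takes $O(\ell_1)$ dates, fewer than $T_1$. By additivity a suitable $U_1$ exists.

Call a player *vocal* in stage $m$ if, at some point of $U_m$, two of her actions satisfy $d_a^m\le r_m$. During the stage every vocal player announces a new surrogate with accuracy $r_{m+1}/5$, as described in Step 3. The other players keep their surrogates. We will have $U_{m+1}\subset U_m$, so a player who is not vocal never becomes vocal again. Consequently

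$$\|d^{m+1}(x)-d^m(x)\|\le2r_m/5\qquad\text{for all }x.$$

To find $U_{m+1}$, interpolate linearly from $d^m$ to $d^{m+1}$ in the definition of $f^m$. At a fixed point of any intermediate map, every action in the support has $d_a^m\le4r_m/5$. On the boundary of $U_m$ we have $g^m=r_m$, so there is no fixed point there. Hence $f^{m+1}$ has nonzero index on $U_m$. Moreover, $g^{m+1}\ge3r_m/5>r_{m+1}$ on that boundary. Every component of $\{g^{m+1}<r_{m+1}\}$ that meets $U_m$ therefore lies inside it. One of these has nonzero index, and we take it as $U_{m+1}$.

The surrogates are reliable in the following sense:

$$x\in U_m\text{ and }d_a^m(x)\le r_m\quad\Longrightarrow\quad d_a(x)<2r_m.\tag{3}$$

This is immediate if the owner's surrogate has accuracy $r_m/5$. Otherwise let $j<m$ be the first stage in which she was not vocal. Her surrogate has accuracy $r_j/5$, and $x\in U_j$. Each of her other actions $a'$ has $d_{a'}^j(x)>r_j$, and hence $d_{a'}(x)>0$. So $d_a(x)=0$.

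*Step 3. Play during stage $m$.* For each vocal player in turn, the public point $y(t)$ travels to a point of $U_m$ at which two of her actions satisfy $d_a^m\le r_m$. It waits there while she makes her announcement. It then travels to a point of $U_{m+1}$ and waits until $T_{m+1}$. Each trip takes place inside $U_m$ along at most $N_0$ $(r_m,\eta_m)$-arcs of the surrogate game, timed by Lemma 4.3.

Each arc, each announced bit, and the final wait is a separate run. In a run, let $A^i$ consist of the actions of player $i$ with $y_a\ge r_m$ throughout. All her other actions have $y_a\le r_m$ throughout. Since $g^m(y(t))<r_m$, (3) shows that she can produce any action in $A^i$ by a prediction within $2r_m$ of $y(t)$.

Put $Y(t)=ty(t)$ and $\Delta_t=Y(t)-Y(t-1)$. Each player's coordinates of $\Delta_t$ sum to one, and Lemma 4.3(a) gives $\|\Delta_t-y(t)\|\le\eta_m$. Form the target $\sigma_t$ by deleting the coordinates of $\Delta_t$ that are negative or lie outside the sets $A^i$, and then normalizing for each player. If $v_t$ is the sum of the absolute values deleted, then

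$$\|\sigma_t-\Delta_t\|\le v_t\le D(\eta_m+r_m)<1/2.\tag{4}$$

Coordinates outside the sets $A^i$ satisfy $0\le Y_a\le tr_m\le1$. By Lemma 4.3(b), the sum of the $v$'s along an arc up to date $t$ is therefore $O(M(t)^{1/2})$. Over a run in which $y$ stands still, it is at most $D$.

To make her announcement, player $i$ takes her action $a$ with the largest $y_a$ and another action $a'$ with $d_{a'}^m(y)\le r_m$. By (3) she may add $a'$ to $A^i$. Each bit occupies $\lceil\ell_m^5\rceil$ dates. To send 0 she keeps her target. To send 1 she moves probability $1/\ell_m$ from $a$ to $a'$. The two target counts of $a'$ differ by at least $\ell_m^4$, while the error in Lemma A is surely $O(\ell_m^3)$. For large $T_1$ the bit is thus read without error.

An announcement has $O(\ell_m)$ bits, so by (2) it takes fewer than $T_m$ dates. It advances the date by at most one application of $F$, and an arc advances it by at most $3D+1$ applications. By the choice of $K$, everything is completed by $T_{m+1}$.

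*Step 4. Estimates.* Let $t$ lie in stage $m$. Each stage $j\le m$ contains $O(\ell_j)$ runs, of which $O(1)$ are arcs. Randomization and signaling contribute $O(\ell_j^4)$ per run to the difference between the actual counts and $Y$. Together with (2) and the bounds on the $v$'s, this gives, surely,

$$\|te_t-ty(t)\|\le T_1+O\big(m\ell_m^5+mM(t)^{1/2}\big)=O(M(t)).$$

All predictions at date $t$ are within $2r_m\le2/t$ of $y(t)$. Hence they are within $CM(t)/t$ of $e_{t-1}$ for a suitable $C\ge T_1$.

At any history where these instructions are undefined, or would violate this bound, let the player predict $e_{t-1}$. This never happens in actual play, and it gives the model budget $M$ on all histories. Each player's instructions use only the history and her own payoffs.

By (3), $g(y(t))\le2r_m$, so $g(e_t)=O(M(t)/t)$. This proves the stated rate and, by compactness, weak convergence. Finally, (4) and the size of the signals give $\|\sigma_t-y(t)\|\to0$. Lemma A now gives strong convergence. Thus (i) implies (ii). ∎

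### *Proof of Proposition 4: Necessity*

Clearly (ii) implies (iii). Suppose (i) fails, so that $M^{(k_0)}(s)<\log s$ for some $k_0$ and arbitrarily large $s$. Put $k=k_0+2$ and $\tau=\lfloor\sqrt{\log s}\rfloor$. Then $M^{(k)}(s)\le(\log s)^{1/4}\le\tau$. Hence

$$F^{(k)}(\tau)\ge e^{\tau^2}\qquad\text{for infinitely many integers }\tau.\tag{5}$$

*Step 1. The games.* Let $N=2k+11$. The players are $P$, $Q$, and $G_1$, with actions $\pm1$; players $G_2,\dots,G_N$, with actions $+1,0,-1$; and a trap. For $z,z'\in[0,1/2]$ and small $\rho>0$, define $\Gamma(z,z')$ as follows.

- $P$ receives $s_P(s_Q-z)$, and $Q$ receives $-s_Ps_Q$.
- $G_1$ receives $s_{G_1}(s_Q-z')$.
- $G_{j+1}$ receives 0 from action 0, and $\rho-\mathbf1\{s_{G_j}\ne s\}$ from action $s=\pm1$.
- In the trap, $O$ pays $10^4\big(\mathbf1\{s_{G_N}=0\}-1/4\big)$.

In equilibrium the mean action of $Q$ is $z$. If $z\ne z'$, every $G_j$ therefore plays $\operatorname{sgn}(z-z')$, and the trap means are zero.

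Fix a model with budget $M$ and constant $C\ge1$ on this form. Take $\tau$ as in (5), large relative to $C$ and $N$, and put $\rho=1/(2|S|^\tau)$.

For each of the $|S|^\tau+1$ values $z=0,\rho,\dots,1/2$, choose a history of length $\tau$ with positive probability in $\Gamma(z,z)$. Two values $z>z'$ share a history. Its probability is a product of one factor for each player, and each factor depends only on that player's payoffs. So it has positive probability in both $\Gamma(z,z')$ and $\Gamma(z',z)$. This is the rectangle argument of communication complexity; compare Hart and Mansour (2010).

Suppose $G_1$ plays $-1$ at least $\tau/2$ times in this history, and consider $\Gamma(z,z')$. In the other case, use $\Gamma(z',z)$ and reverse the signs of the actions of the $G_j$. We show that no possible continuation converges.

*Step 2. After date $\rho^{-5}$, $G_1$ always plays $+1$.* Let $\xi$ and $\zeta$ be the cumulative sums of $s_Q-z$ and $s_P$. Fix a large horizon $t$ and put $E=2C\sqrt t+2$. Up to that horizon, $P$ plays $\operatorname{sgn}\xi$ when $|\xi|>E$, and $Q$ plays $-\operatorname{sgn}\zeta$ when $|\zeta|>E$. The quantity

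$$V=|\xi|+|\zeta|+z\zeta$$

is unchanged in a step where both inequalities hold. In any other step it rises by at most 3.

Suppose $V\ge t^{3/4}$ at some date. Then one of $|\xi|,|\zeta|$ is at least $0.4t^{3/4}$, and it stays above $E$ for the next $\lfloor t^{3/4}/10\rfloor$ dates. Meanwhile the other variable moves monotonically, by at least $1/2$ per date. It lies in $[-E,E]$ on at most $4E+1$ of these dates, so $V$ gains only $O(E)$ in this block. Dividing the time since $V$ was last below $t^{3/4}$ into such blocks gives $V=O(t^{3/4})$ at date $t$.

Every predicted mean of $Q$ is therefore $z+O(t^{-1/4})$, with a constant depending only on $C$. Since $z-z'\ge\rho$, the claim follows. After date $\rho^{-5}$ all prediction errors are also below $\rho/4$.

*Step 3. $G_N$ does not play $+1$ at date $\rho^{-6}$.* Let $n_j(t)$ count the dates up to $t$ at which $G_j$ did not play $+1$. Player $G_{j+1}$ can play $+1$ at date $t$ only if

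$$n_j(t-1)\le\rho t+CM(t).\tag{6}$$

Put $\tau_j=4^{j-1}\tau$, $\alpha_1=\tau$, and

$$\alpha_{j+1}=\min\Big\{\frac{\alpha_j}{8\rho},\ F\Big(\frac{\alpha_j}{8C}\Big)\Big\}.$$

As $\tau$ is large, $\alpha_{j+1}\ge8C\alpha_j$. We claim that $n_j(t)\ge\frac12\min\{t,\alpha_j\}$ for $t\ge\tau_j$. This holds for $j=1$. Suppose it holds for $j$, and let $\tau_j<t\le\alpha_{j+1}$. The right side of (6) is at most $\alpha_j/4$, and it is less than $(t-1)/2$. So $G_{j+1}$ does not play $+1$ on $(\tau_j,\alpha_{j+1}]$. This gives the claim for $j+1$.

Next, $\alpha_{j+2}\ge\min\{1/\rho,F(\alpha_j)\}$. By (5),

$$\alpha_{2k+1}\ge\min\{1/\rho,e^{\tau^2}\}=1/\rho.$$

Once $\alpha_j\ge1/\rho$, the inequality $F(t)\ge t^2$ gives $\alpha_{j+1}\ge\rho^{-1/2}\alpha_j$. Thus $\alpha_N\ge\rho^{-6}>\tau_{N-1}$, as required.

*Step 4. The last switch is abrupt.* Say that $G_j$ *switches cleanly after $T$* if, for some integer $R\ge T$, she plays 0 on $(T,R]$ and $+1$ at all dates after $2R$. By Step 2, $G_1$ switches cleanly after $\rho^{-5}$.

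Suppose $G_j$ switches cleanly after $T\ge\rho^{-5}$. At each $t\ge6T$, her actions other than $-1$ have frequency at least $1/3$. So $G_{j+1}$ never plays $-1$ after $6T$. For $6T\le t\le2R$, action 0 alone has frequency at least $1/3$. After $2R$, the count $n_j$ is constant.

Let $R'$ be the first date $t\ge6T$ with $n_j(t)/t\le5\rho/4$. Then $R'>2R$, and $G_{j+1}$ plays 0 on $(6T,R']$. For $t\ge2R'$ we have $n_j(t)/t\le5\rho/8$, so she plays $+1$ after $2R'$. Thus $G_{j+1}$ switches cleanly after $6T$.

By induction $G_N$ switches cleanly after $T=6^{N-1}\rho^{-5}$, and Step 3 shows that her $R$ satisfies $2R\ge\rho^{-6}$. Her frequency $h(t)$ of action 0 is at least $1/3$ on $[6T,2R]$ and is proportional to $1/t$ afterwards. Let $B$ be the first date after $6T$ with $h(B)\le0.2502$. Then $B>2R\ge6000T$, and the trap players play $O$ on $(6T,B]$. For $t\ge1.002B$ we have $h(t)<0.2498$, so they never play $O$ after $1.003B$.

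By Lemma 2 the trap averages do not converge to zero. Hence (iii) fails. ∎

### *Proof of Proposition 5.1*

Let $X_k$ be the set of points of $X$ whose coordinates are multiples of $2^{-k}$. A *labeling* is any map $b:\bigcup_kX_k\to S$. The true labeling is $\beta=(\beta^i)_i$.

Given a labeling, call $(k,v)$ a *node of level $k$* if $k\ge1$, $v\in X_k$, and every action in the support of $v$ occurs in $b(w)$ for some $w\in X_k$ with $\|w-v\|\le3\cdot2^{-k}$. Two nodes $(k,v)$ and $(k',v')$ are *adjacent* if

$$|k-k'|\le1\qquad\text{and}\qquad\|v-v'\|\le2(2^{-k}+2^{-k'}).$$

All nodes of level one are mutually adjacent.

**LEMMA 5.1.** *For every labeling there is a node of level one, and its connected component is infinite.*

*Proof.* Rounding coordinates up or down takes any $x\in X$ to a point of $X_k$ at distance less than $2^{-k}$, without enlarging its support. For $k\ge0$ let $f_k(x)$ be the average of the labels $b(w)$, $w\in X_k$, with weights $\max\{0,2^{-k}-\|x-w\|\}$. This is a continuous self-map of $X$. Interpolate linearly to define $f_s$ for real $s\ge0$. If $f_s(x)=x$ and $s\in[k-1,k]$, then rounding $x$ to $X_k$ gives a node.

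Browder's theorem (1960) states that, for a continuous family of self-maps of a compact convex Euclidean set indexed by a compact interval, the set of pairs $(x,s)$ with $f_s(x)=x$ has a connected subset meeting both ends of the interval. Apply it on $[0,J]$. Join the two ends within that subset by a finite chain with steps shorter than $2^{-J}$. Rounding the chain gives a path of nodes from level one to level $J$. Since $J$ is arbitrary, the lemma follows. ∎

*The search.* The players first predict each point of $X_1$ for one date and record the profile played as its label. They then carry out a depth-first search from a node of level one. That is, they move to an unvisited neighbor if there is one, and otherwise return to the node from which the current one was first reached.

During a *visit* to $(k,v)$, with $h=2^{-k}$, they record a label for every unlabeled point of $X_{k+1}$ within $12h$ of $v$. This determines all neighbors of the node. Each visit, as defined below, has finite length on every history.

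On any sequence of profiles the recorded labels extend to a labeling. By Lemma 5.1 the search never exhausts its component. It crosses each edge at most twice, and each level has finitely many nodes. So the level tends to infinity.

*A visit.* For each action $a$ in the support of $v$, fix a point $w_a$ within $3h$ of $v$ whose recorded label contains $a$. The visit begins with a run with constant target $v$, in which a player predicts $w_a$ when she wants to produce $a$. Each unlabeled point $w$ is then tested in three steps.

1. For $L$ dates, each player predicts $w$ with probability $h$. Otherwise she predicts $w_a$ with probability $v_a$. Let $\hat a^i$ be the action of player $i$ whose frequency over these dates most exceeds $(1-h)v_a$.

2. For $L$ more dates, player $i$ draws an action from $(1-h)v^i+h\hat a^i$. She predicts $w$ if she draws $\hat a^i$, and $w_a$ if she draws another action $a$. If every player $i$ plays $\hat a^i$ at least once, the label $(\hat a^i)_i$ is recorded.

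3. Otherwise all players predict $w$ for one date, and the profile played is recorded.

In actual play every recorded label is true, by induction. Indeed, in the second step no prediction other than $w$ can produce $\hat a^i$.

In the first step, play is independent across dates with mean $(1-h)v+h\beta(w)$. In the $m$th visit we can therefore choose $L$, independently of payoffs, so that with probability at least $1-2^{-m}$ all guesses are correct and are confirmed in the second step. On that event behavior is within $h$ of $v$ throughout the tests.

Let $H$ bound the total length of the tests in this visit, and put $\varepsilon_t=D(\theta_t^{-3}+1)/t$. If the opening run starts after date $t_0$, end it at a date $t_1$ such that

$$t_1\ge32t_0,\qquad H/t_1\le h/2,\qquad\varepsilon_t\le h/4\ \text{ for all }t\ge t_1.$$

Finally, if $\|e_{t-1}-v\|>9h$ at any date of a visit, the players abandon the search and use fictitious play forever.

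*Verification.* The model is payoff-blind. On any sequence, either the search is abandoned, or $h\to0$ and all predictions are within $21h$ of $e_{t-1}$. So the model is asymptotically empirical.

In actual play the search is never abandoned. Suppose the preceding visit, of mesh at most $2h$, ended with the frequencies within that mesh of its node. Adjacency gives $\|e_{t_0}-v\|\le8h$. During the opening run, Lemma A gives

$$\|e_t-v\|\le8ht_0/t+\varepsilon_t\le9h.$$

At $t_1$ the distance is at most $h/2$, and it stays at most $h$ during the tests. This continues the induction. The first visit has $h=1/2$, for which the bounds $8h$ and $9h$ are automatic.

A node of the true labeling satisfies $g(v)\le3h$, so the model converges weakly. Lemma A and the Borel–Cantelli lemma, applied to the tests, show that behavior approaches the current node almost surely. Hence the model converges strongly. ∎

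### *Proof of Proposition 5.2*

The players are $P$, with actions $+1,-1,H_+,H_-$; players $Q,W_1,W_2$, with actions $\pm1$; and a trap. The given rule for $P$ uses only countably many predictions. Choose $z\in(0,1/2)$ different from the mean of $Q$ under each of them. Define the payoffs as follows.

- $P$ receives $s(s_Q-z)$ from action $s=\pm1$. In $\Gamma_+$, action $H_+$ pays a small $\rho>0$ and $H_-$ pays $-1$. In $\Gamma_-$ these two payoffs are exchanged.
- $Q$ receives $-s_Ps_Q$, where $H_\pm$ count as zero.
- $W_j$ receives $s_{W_j}\big(s_{W_{3-j}}+2\cdot\mathbf1\{s_P=H_+\}-2\cdot\mathbf1\{s_P=H_-\}\big)$.
- In the trap, $O$ pays $10^9(1-s_{W_1}s_{W_2}-10^{-4})$.

In an equilibrium of $\Gamma_+$, player $Q$ must mix. So $P$ gives equal probabilities to $+1$ and $-1$. These cannot both be best responses, since $H_+$ pays $\rho>0$. Thus $P$ plays $H_+$, both $W_j$ play $+1$, and the trap means are zero. The same holds in $\Gamma_-$ with $H_-$ and $-1$.

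Choose $T\ge24$ with $\delta_t\le10^{-10}$ for $t\ge T$. Only finitely many predictions can be drawn up to date $T$. For small $\rho$, none of them leads $P$ to play $H_\pm$. The first $T$ dates then have the same distribution in both games.

Let $w_j(t)$ be the average action of $W_j$. One of the events $w_1(T)\le0$ and $w_1(T)\ge0$ has probability at least $1/2$. Suppose it is the first and consider $\Gamma_+$. The other case is symmetric.

Suppose the frequencies converge to equilibrium on a path in this event. There is a first date $T'>T$ with $\min_jw_j\ge1/4$, and at that date $\min_jw_j\le1/3$. Since $H_-$ is never played, both $W_j$ play $+1$ from then on. Thus $1-w_j(t)=c_jT'/t$, with $0\le c_j\le3/4$ and $\max_jc_j\ge2/3$. The function $h=1-w_1w_2$ is decreasing, is at least $2T'/(3t)$, and satisfies

$$(1-T'/t)\,(c_1+c_2)\,T'/t\ \le\ h(t)\ \le\ (c_1+c_2)\,T'/t.$$

Let $B$ be the first date after $T'$ with $h(B)\le10^{-4}+2\cdot10^{-9}$. Then $B\ge6000T'$. Predicted values of $h$ err by at most $4\cdot10^{-10}$, so $O$ is played throughout $(T',B]$. For $t\ge1.002B$,

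$$h(t)\le\frac{h(B)}{1.002\,(1-1/6000)}<10^{-4}-10^{-9}.$$

So $O$ is never played after $1.003B$. Lemma 2 contradicts convergence. ∎

### *Proof of Proposition 6*

(a) Suppose the sequence eventually has period $p$. Since $\kappa_t/t\to0$, no confused spell lasts forever. Consider a confused spell that starts in the periodic part and ends at a date with $\kappa_t\ge p$. The equality $s_j=s_{j-L}$ holds for $p$ consecutive dates within that part, and therefore for all later dates. The following pattern spell never fails. Hence there are finitely many spells, and the last is a pattern spell.

(b) If a pattern spell lasts forever, play is eventually periodic and each profile in the cycle is a best response to itself. This is the first alternative.

Otherwise there are infinitely many confused dates. Play on the confused dates can be coupled with a realization of the base model. Almost surely, behavior and predictions on these dates approach each other and a compact connected set $\Lambda\subset\mathrm{NE}(\Gamma)$.

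Suppose $\Lambda$ contains a pure profile $s$. By genericity $s$ is strict and thus isolated, so $\Lambda=\{s\}$. Then $s$ is played at every late confused date. Every confused spell ends, and a late one is followed by a pattern spell that predicts $s$ and never fails. This is a contradiction.

So for some rational $c>0$, no profile has probability above $1-c$ at any late confused date. Fix $c$, $L$, and $t$. The probability that the last $\kappa_t$ dates all have this property and all satisfy $s_j=s_{j-L}$ is at most $(1-c)^{\kappa_t}$. The sum over $L\le t$ and over $t$ is finite, because $\kappa_t/\log t\to\infty$. By the Borel–Cantelli lemma only finitely many confused spells end. This gives the second alternative. ∎

## REFERENCES

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Berlin: Springer.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions." *SIAM J. Control Optim.* **44**, 328–348.

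Browder, F. E. (1960). "On Continuity of Fixed Points under Deformations of Continuous Mappings." *Summa Brasil. Math.* **4**, 183–191.

Brown, G. W. (1951). "Iterative Solution of Games by Fictitious Play," in *Activity Analysis of Production and Allocation*. New York: Wiley.

Cheng, Y., Sun, J., and Feng, B. (2026). "Last-Iterate Convergence with Optimal Regret from Action Counts Alone." arXiv:2612.22793.

Eaves, B. C. (1972). "Homotopies for Computation of Fixed Points." *Math. Programming* **3**, 1–22.

Foster, D. P., and Hart, S. (2018). "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics." *Games Econ. Behav.* **109**, 271–293.

Foster, D. P., and Hart, S. (2021). "Forecast Hedging and Calibration." *J. Polit. Econ.* **129**, 3447–3490.

Foster, D. P., and Young, H. P. (2001). "On the Impossibility of Predicting the Behavior of Rational Agents." *Proc. Nat. Acad. Sci. USA* **98**, 12848–12853.

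Foster, D. P., and Young, H. P. (2003). "Learning, Hypothesis Testing, and Nash Equilibrium." *Games Econ. Behav.* **45**, 73–96.

Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria." *Games Econ. Behav.* **5**, 320–367.

Germano, F., and Lugosi, G. (2007). "Global Nash Convergence of Foster and Young's Regret Testing." *Games Econ. Behav.* **60**, 135–154.

Granas, A., and Dugundji, J. (2003). *Fixed Point Theory*. New York: Springer.

Hart, S., and Mansour, Y. (2010). "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures." *Games Econ. Behav.* **69**, 107–126.

Hart, S., and Mas-Colell, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium." *Amer. Econ. Rev.* **93**, 1830–1836.

Hart, S., and Mas-Colell, A. (2006). "Stochastic Uncoupled Dynamics and Nash Equilibrium." *Games Econ. Behav.* **57**, 286–303.

Jordan, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria." *Games Econ. Behav.* **5**, 368–386.

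Kakade, S. M., and Foster, D. P. (2008). "Deterministic Calibration and Nash Equilibrium." *J. Comput. System Sci.* **74**, 115–130.

Kohlberg, E., and Mertens, J.-F. (1986). "On the Strategic Stability of Equilibria." *Econometrica* **54**, 1003–1037.

Leslie, D. S., and Collins, E. J. (2006). "Generalised Weakened Fictitious Play." *Games Econ. Behav.* **56**, 285–298.

Shapley, L. S. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory*. Princeton, NJ: Princeton Univ. Press.

Sonsino, D. (1997). "Learning to Learn, Pattern Recognition, and Nash Equilibrium." *Games Econ. Behav.* **18**, 286–331.

Swenson, B., Kar, S., and Xavier, J. (2015). "From Weak Learning to Strong Learning in Fictitious Play Type Algorithms." arXiv:1504.04920.
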